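# Generalization Error Bounds for Deep Unfolding RNNs on Dependent Data: A Dichotomy in the Activation

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent neural networks (RNNs) are often trained on one stream of text or video, yet their norm-based generalization error bounds assume independent sequences. Under arbitrary dependence, the published width-free bounds are exponential in the number $dT$ of unfolded layers. We determine when a polynomial bound holds. We consider RNNs with $\ell_1$-bounded weight rows, learnable per-unit scales, and a nonlinear, monotone, piecewise analytic activation with regular tails. Generalization is measured against the conditional risk given the past. The sample complexity is polynomial in the depth, path norm, inverse accuracy and logarithm of the input dimension, at every width, if and only if the derivative of the activation is continuous, stays below its supremum at infinity, and has the same order of contact wherever it attains that supremum. Tanh, arctan and softsign pass this test. Soft-thresholding, softplus and even some bounded analytic activations fail it. For those, with unit norms, accuracy $1/(dT)$ and input dimension up to $e^{dT}$, the worst-case sample complexity is $\exp(\Theta(\log^2 dT))$. On independent data it is polynomial for all these activations.

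## 1 INTRODUCTION

RNNs are standard models for speech, language and video. Deep unfolding makes them interpretable by turning each iteration of an optimization algorithm into a layer [Gregor and LeCun, 2010]. The activation is then the proximal operator of the penalty that encodes the signal prior.

Norm-based generalization error bounds (GEBs) explain why very wide networks can generalize [Neyshabur et al., 2015, Golowich et al., 2018]. Joukovsky et al. [2021] brought this approach to deep unfolding RNNs. For reweighted-RNN with $d$ layers and $T$ time steps, they stated a bound of order $\sqrt{dT/m}$ times a norm factor. Their analysis assumes that the $m$ training sequences are independent, which fails for consecutive passages of a corpus or clips of a video.

Without independence, generalization is governed by sequential Rademacher complexity [Rakhlin et al., 2015]. The contraction inequality in that work loses a factor of order $\log^{3/2}m$ per layer. Block et al. [2021] remove the logarithm under a growth assumption, but a constant factor per layer remains. Either loss is exponential in $dT$. Recent online bounds concern sign activations [Daniely et al., 2025] or ReLU networks of bounded width [Doron-Arad et al., 2026].

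We ask which priors, that is, which activations, admit a polynomial width-free GEB on dependent data. Our contributions are the following:

- We prove a polynomial GEB under arbitrary dependence for a class of activations that we call *balanced*. To our knowledge, this is new even for tanh networks.
- We prove that, among nonlinear monotone piecewise analytic activations with regular tails, only the balanced ones admit such a bound when each unit has its own scale. All the others share one quasi-polynomial rate, up to constants in the exponent.
- We deduce a GEB independent of both $T$ and the width for tanh RNNs whose recurrent row norms are at most one. Reweighted-RNN admits no polynomial width-free bound under the same recurrent norm constraint.

Section 2 describes the models and Section 3 states the bounds. The proofs are in the supplementary material.

## 2 BACKGROUND TO RNN MODELS

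### 2.1 TRADITIONAL RNNs

The vanilla RNN updates its state by
$$\mathbf h_t=\tanh(\mathbf W\mathbf h_{t-1}+\mathbf U\mathbf x_t+\mathbf b).\tag{1}$$
Throughout, $\mathbf x_t\in[-1,1]^n$, and the output is a linear function of the final state whose coefficients have $\ell_1$-norm at most one. We write $\|\cdot\|_{1,\infty}$ for the largest $\ell_1$-norm of a row.

### 2.2 DEEP UNFOLDING RNNs

Let $\mathcal S$ be the set of nondecreasing 1-Lipschitz functions on $\mathbb R$ that vanish at zero. Each $\sigma\in\mathcal S$ is the proximal operator of a convex penalty $R$, and $g\sigma(\cdot/g)$ is that of the reweighted penalty $g^2R(\cdot/g)$. The *$\sigma$-RNN* is
$$\mathbf h_t^{(l)}=\mathbf g_l\circ\sigma\Big(\big(\mathbf W_l\mathbf h_t^{(l-1)}+\mathbf U_l\mathbf x_t\big)/\mathbf g_l\Big),\qquad \mathbf h_t^{(0)}=\mathbf h_{t-1}^{(d)},\tag{2}$$
for $l\le d$ and $t\le T$. The scales $\mathbf g_l>0$ are learnable and act entrywise.

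Reweighted-RNN, as presented by Joukovsky et al. [2021], uses instead the activation
$$\Phi(u;\hbar)=\arg\min_v\ \tfrac12(v-u)^2+a|v|+b|v-\hbar|.\tag{3}$$
Here $\hbar$ is an entry of the side information $\mathbf P\mathbf h_{t-1}^{(d)}$, and $(a,b)=(\lambda_1,\lambda_2)g/c$. With $\mathbf M=\mathbf I-\mathbf D^{\rm T}\mathbf A^{\rm T}\mathbf A\mathbf D/c$, its weights are $\mathbf U_l=\mathbf Z_l\mathbf D^{\rm T}\mathbf A^{\rm T}/c$, $\mathbf W_1=\mathbf Z_1\mathbf M\mathbf P$, and $\mathbf W_l=\mathbf Z_l\mathbf M$ for $l>1$.

We say that either model has *unit norms* if $\mathbf h_0=0$ and $\|\mathbf W_l\|_{1,\infty},\|\mathbf U_l\|_{1,\infty}\le1$ for all $l$.

### 2.3 ACTIVATIONS

**Definition 2.1.** A nonlinear $\sigma\in\mathcal S$, normalized by $\sup\sigma'=1$, is *tame* if:

- $\mathbb R$ splits into finitely many closed intervals, on each of which $\sigma$ is analytic up to the endpoints and $\sigma''$ is bounded;
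- $\sigma'(u)=\sigma'(\pm\infty)+O(|u|^{-c})$ as $u\to\pm\infty$, for some $c>0$.

It is *balanced of order $p$*, for an integer $p\ge1$, if in addition:

- $\sigma'$ is continuous and $\sigma'(\pm\infty)<1$;
- $1-\sigma'$ vanishes to order exactly $p$ on both sides of each of its zeros.

| Activation | Balanced? |
|---|---|
| $\tanh$, $\arctan$ | yes, $p=2$ |
| softsign | yes, $p=1$ |
| proximal operator of $\lvert v\rvert^{p+2}$ | yes, order $p$ |
| soft-thresholding, ReLU, hard tanh | no: $\sigma'$ jumps |
| ELU, centered softplus | no: $\sigma'(+\infty)=1$ |
| $\int_0^u\big(1+v^2(v-1)^4\big)^{-1}dv$ | no: orders 2 and 4 |

## 3 GENERALIZATION ERROR BOUNDS ON DEPENDENT DATA

**Notation.** A *network* on $[-1,1]^N$ is a finite directed acyclic graph whose sources carry input coordinates or the constant 1. Every other node applies an activation from $\mathcal S$ to a linear combination of its predecessors. The output is a linear combination of nodes. The *depth* is the largest number of activations on a path. The *path norm* is the sum, over all source-to-output paths, of the products of absolute weights. A *$\sigma$-network* uses only activations $u\mapsto g[\sigma(b+u/g)-\sigma(b)]$, with $g>0$ and $b\in\mathbb R$ chosen freely at each node.

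Suppose that $\|\mathbf W_l\|_{1,\infty}\le\alpha_l$ and $\|\mathbf U_l\|_{1,\infty}\le\beta_l$, and put $\Lambda_l=\prod_{k>l}\alpha_k$. Then (2) is a $\sigma$-network of depth $dT$ with $N=nT$ and path norm at most
$$K=\Big(\sum_{l=1}^d\beta_l\Lambda_l\Big)\sum_{t=0}^{T-1}\Lambda_0^t+\Lambda_0^T\|\mathbf h_0\|_\infty.\tag{4}$$
Up to a constant, this is the norm factor of Joukovsky et al. [2021].

A *stream* is any random sequence $(X_i,Y_i)_{i\le m}$. No mixing or stationarity is assumed. The loss $\ell(\cdot,Y)$ is 1-Lipschitz with values in $[0,1]$. Following Rakhlin et al. [2015], we compare
$$L_S(f)=\frac1m\sum_i\ell(f(X_i),Y_i),\qquad L_{\mathcal D}(f)=\frac1m\sum_i\mathbb E\big[\ell(f(X_i),Y_i)\mid (X_j,Y_j)_{j<i}\big].$$
For i.i.d. data, $L_{\mathcal D}$ is the usual true loss. The *sample complexity at accuracy $\epsilon$* is the least $m_0$ such that $\mathbb E\sup_f(L_{\mathcal D}(f)-L_S(f))\le\epsilon$ for all $m\ge m_0$, all streams and all losses.

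### 3.1 DERIVED GENERALIZATION ERROR BOUNDS

**Theorem 3.1 (Polynomial GEB).** *Let $\sigma$ be balanced, $D\ge1$ and $0<\epsilon\le K/2$. For every stream, with probability at least $1-\delta$, all $\sigma$-networks $f$ of depth at most $D$ and path norm at most $K$ satisfy*
$$L_{\mathcal D}(f)-L_S(f)\le2\epsilon+\sqrt{\frac{H+\log(1/\delta)}{2m}},\tag{5}$$
*where $H=(K/\epsilon)^{C_\sigma}(D^2+\log 2N)$ and $C_\sigma$ depends only on $\sigma$.*

The next theorem shows that balance is exactly the right condition. Let $M_\sigma(d,T)$ be the largest sample complexity at accuracy $1/(dT)$ of unit-norm $\sigma$-RNNs, over all widths and all $n\le e^{dT}$.

**Theorem 3.2 (Dichotomy).** *Let $\sigma$ be tame. As $dT\to\infty$, with constants depending only on $\sigma$,*
$$M_\sigma(d,T)=\begin{cases}(dT)^{O(1)}&\text{if $\sigma$ is balanced},\\ \exp\big(\Theta(\log^2 dT)\big)&\text{otherwise}.\end{cases}$$
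*If $\sigma$ is balanced of order $p$, the exponent $C_\sigma$ in Theorem 3.1 cannot be smaller than $p$.*

The upper bound in the second case holds more generally.

**Proposition 3.3.** *For networks with arbitrary learned activations in $\mathcal S$, and $D,K,\epsilon$ as above, (5) holds with $H=\exp(C\log^2(DK/\epsilon))\log 2N$ for an absolute constant $C$.*

On i.i.d. data, every such class has polynomial sample complexity (Section A.2), so the dichotomy is caused by dependence. Both upper bounds also give a randomized online predictor with expected regret at most $\epsilon m+\sqrt{mH/2}$ on adversarial sequences.

The criterion compares two lengths. For a balanced activation, a signal of amplitude $r$ needs about $r^{-p}$ layers to be bent substantially, and it also fades after about $r^{-p}$ layers. For any other tame activation, a signal can survive much longer than is needed to bend it. The input can then choose among many places to apply the nonlinearity, and a dependent stream can query each choice in turn.

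### 3.2 APPLICATION TO THE RNN MODELS

**Corollary 3.4 (Vanilla RNN).** *Let $\|\mathbf W\|_{1,\infty}\le1$, $\|\mathbf U\|_{1,\infty}\le\beta$ and $\|\mathbf h_0\|_\infty\le1$ in (1). For $\epsilon\le1$, the sample complexity is at most $((2+\beta)/\epsilon)^C\log 2n$, for every width and every $T$.*

**Corollary 3.5 (Reweighted-RNN).** *Suppose that $\|\mathbf P\|_{1,\infty}\le\pi$. Proposition 3.3 applies to reweighted-RNN with $D=4dT$ and with $\Lambda_0$ in (4) replaced by $\Lambda_0+5\pi\sum_{l=1}^d\Lambda_l$. With unit norms and $0<\pi\le1/(dT)$, its largest sample complexity at accuracy $1/(dT)$, over all widths and $n\le e^{dT}$, is $\exp(\Theta(\log^2dT))$. The lower bound holds for every $\pi>0$.*

## 4 CONCLUSIONS

For tame activations, a condition on the maximal slope decides whether a polynomial norm-based GEB survives dependence in the data. The sparsity prior behind reweighted-RNN fails this condition, while tanh satisfies it.

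The results are worst-case. The lower bounds use specially built streams and very large widths and input dimensions, and the online predictors are not computationally efficient. We have not determined the optimal exponent $C_\sigma$. In particular, we leave open whether it equals 2 for tanh.

# Supplementary Material

## A REDUCTIONS

### A.1 From sketches to GEBs

A *sketch of length $H$* for a class $\mathcal F$ is a one-way protocol with public randomness. It consists of a seed $\omega$ with a fixed law, a message $M(f,\omega)$ from a set of at most $e^H$ elements, and functions $g_{M,\omega}$. It has *accuracy $\zeta$ in $L^q$* if
$$\|g_{M(f,\omega),\omega}(X)-f(X)\|_{L^q(\omega)}\le\zeta\qquad\text{for all }f\in\mathcal F\text{ and all }X.$$

**Lemma A.1.** *A sketch of length $H$ and accuracy $\epsilon$ in $L^1$ implies (5). It also bounds the expected supremum by $2\epsilon+\sqrt{H/(2m)}$ and gives the regret bound of Section 3.1.*

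*Proof.* Put $\Gamma=L_{\mathcal D}-L_S$. Since the loss is 1-Lipschitz, $\sup_f\Gamma(f)\le2\epsilon+Z$, where $Z=\mathbb E_\omega\max_M\Gamma(g_{M,\omega})$. Hoeffding's lemma, applied conditionally, gives $\mathbb Ee^{\lambda\Gamma(g)}\le e^{\lambda^2/(8m)}$ for each fixed $g$. By Jensen's inequality, $\mathbb Ee^{\lambda Z}\le e^{H+\lambda^2/(8m)}$. Optimizing $\lambda$ proves the first two claims. For the last, run exponential weights over the messages for each $\omega$, and mix the resulting predictors over $\omega$. ∎

It remains to construct sketches. By scaling, we may take $K=1$ and $\epsilon\le1/2$. Constant factors in the accuracy are harmless.

### A.2 Normal form

We use the Markov normalization of Barron and Klusowski [2018]. Delete the nodes of path norm zero, and divide every other node by its own path norm. Remove signs by adding the negative of each node, with activation $-\phi(-\cdot)$. Every internal node now has the form
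$$y_v=\phi_v\big(\mathbb E_{w\sim P_v}y_w\big)\in[-1,1],\tag{6}$$
where the distribution $P_v$ does not depend on the input. The leaves carry $\pm X_i$, $\pm1$ or $0$, and the output is an average of nodes.

Any subfamily of $\mathcal S$ contains an $(\epsilon/D)$-net $\Sigma$ for the uniform norm on $[-1,1]$, with $\log|\Sigma|\le CD/\epsilon$. Rounding the activations to $\Sigma$ changes the output by at most $\epsilon$. We do so, and put
$$H_0=D\log(1+|\Sigma|)+\log(2N+3)\le C(D^2/\epsilon+\log 2N).$$

For comparison, the peeling argument of Golowich et al. [2018], with a union bound over $\Sigma$ at each layer, bounds the ordinary Rademacher complexity by $\epsilon+\sqrt{2H_0/m}$. This is the i.i.d. bound mentioned in Section 3.1.

## B PROOF OF THEOREM 3.1

Let $\sigma$ be balanced of order $p$. Constants in this section depend only on $\sigma$.

The zero set $Z$ of $1-\sigma'$ is finite and nonempty. The function $1-\sigma'(u)$ is comparable to $\min(\operatorname{dist}(u,Z),1)^p$, and $(1-\sigma')^{1/p}$ is Lipschitz.

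Every $\phi\in\Sigma$ has the form $\pm[\sigma(b\pm su)-\sigma(b)]/s$, with equal signs and $s>0$. Its secant slope $a(u,u')=\int_0^1\phi'(u+\theta(u'-u))\,d\theta$ satisfies
$$(1-a)^{1/p}\ \text{ is $Cs$-Lipschitz},\tag{7}$$
$$1-a(u,u')\ge c\min(s|u-u'|,1)^p,\qquad 0<c\le1.\tag{8}$$
Indeed, (7) follows from Minkowski's inequality in $L^p(d\theta)$. For (8), at least half of any interval of length $r$ lies at distance at least $r/(4|Z|)$ from $Z$. The proof depends on (7) and (8) having the same exponent.

### B.1 A calculus of sketches

Fix $q=4p$. Let $\mathsf{sk}(\mathcal F)$ be the infimum of the $A$ such that all $f\in\mathcal F$ satisfy $|f|\le A$ and, for every $\zeta>0$, the class has a sketch of length $(A/\zeta)^q$ and accuracy $\zeta$ in $L^q$. This quantity is monotone and homogeneous in $\mathcal F$.

**Lemma B.1.**

(a) *Let $\Xi:\mathbb R^k\to\mathbb R$ be 1-Lipschitz for $\ell_r$, where $1\le r\le q$, with $\Xi(0)=0$. If $\mathsf{sk}(\mathcal F_t)\le A_t$, then $\mathsf{sk}(\Xi(\mathcal F_1,\dots,\mathcal F_k))\le\|A\|_{r'}$, where $1/r'=1/r+1/q$.*

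(b) *Let $\lambda$ have a fixed law, and let $\mathsf{sk}(\mathcal F_\lambda)\le A_\lambda$. The class of all means $\mathbb EF$, where $F$ is a random member of $\mathcal F_\lambda$, has $\mathsf{sk}\le C\,\mathbb EA_\lambda$. In particular, $\mathsf{sk}(\operatorname{conv}\mathcal F)\le C\,\mathsf{sk}(\mathcal F)$.*

(c) *A union of at most $e^H$ classes, each bounded by 1 and with $\mathsf{sk}\le A$, has $\mathsf{sk}\le A+H^{1/q}$.*

*Proof.* (a) Normalize $\|A\|_{r'}=1$, and sketch the $t$th function with accuracy $\zeta A_t^{r'/r}$. By Minkowski's inequality in $L^{q/r}$, the error is at most $\zeta$. The total length is $\zeta^{-q}\sum_tA_t^{r'}=\zeta^{-q}$. The class is bounded by $\|A\|_r\le1$.

(b) Tilting the law of $\lambda$ by $A_\lambda$ and rescaling reduces the claim to $A_\lambda=1$. We use multilevel Monte Carlo [Giles, 2008]. Let $F_0=0$, and let $F_j$ be a sketch of $F$ with accuracy $2^{-j}$. For $1\le j\le J$, average $8^{J-j}$ independent copies of $F_j-F_{j-1}$, and add these averages. The copies of $\lambda$ are part of the seed.

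The bias is at most $2^{-J}$. By the Marcinkiewicz–Zygmund inequality, the remaining error is at most $C\sum_j2^{-j}8^{-(J-j)/2}\le C2^{-J}$. Since $q\ge4$, the length is at most $2\sum_j8^{J-j}2^{qj}\le4\cdot2^{qJ}$.

(c) For $\zeta<1$, include the name of the class in the message. For $\zeta\ge1$, output zero. ∎

The next lemma sketches a long product of slopes at a cost independent of the number of factors.

**Lemma B.2.** *Fix $\rho_t$-Lipschitz functions $\psi_t:\mathbb R^2\to[0,1]$, with $\rho_t>0$. If $\mathsf{sk}(\mathcal U)\le A$, then the class of products*
$$\Pi=\prod_t\big(1-\psi_t(u_t,u_t')^p\big),\qquad u_t,u_t'\in\mathcal U,$$
*has $\mathsf{sk}\le C(1+\|\rho\|_pA)$.*

*Proof.* Write $\psi$ for the vector $(\psi_t(u_t,u_t'))_t$, and $\psi^0$ for its value at zero arguments. By Lemma B.1(a), $\psi_t-\psi_t^0$ ranges over a class with $\mathsf{sk}\le C\rho_tA$. Factor
$$\Pi=e^{-\|\psi\|_p^p}R(\psi),\qquad R(\psi)=\prod_t(1-\psi_t^p)e^{\psi_t^p}.$$

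Since $(1-x)e^x\le e^{-x^2/2}$ on $[0,1]$,
$$|\partial_tR|\le C\psi_t^{2p-1}\exp\big(-\|\psi\|_{2p}^{2p}/2\big).$$
By Hölder's inequality, $R$ is $C$-Lipschitz for $\ell_{2p}$. We extend it outside the cube by clipping. Lemma B.1(a) with $r=2p$ shows that $R(\psi)-R(\psi^0)$ has $\mathsf{sk}\le C\|\rho\|_{4p/3}A\le C\|\rho\|_pA$.

For the other factor, we find random weights $\lambda_t\ge0$ with
$$\mathbb E\max_t\lambda_t\psi_t=\|\psi\|_p\ \text{ for all }\psi\ge0,\qquad \mathbb E\|(\lambda_t\rho_t)_t\|_{2p}\le C\|\rho\|_p.\tag{9}$$
To verify (9), normalize $\|\rho\|_p=1$. If $p=1$, choose one index $t$ with probability $\rho_t$, give it weight $1/\rho_t$, and give the others weight zero.

If $p>1$, take $\lambda_t=E_t^{-1/p}/\mathbb E[E_t^{-1/p}]$ with independent standard exponentials $E_t$, as in Andoni [2017]. The identity holds because $\min_tE_t/\psi_t^p$ is exponential with rate $\|\psi\|_p^p$. For the inequality, put $V_t=\rho_t^p/E_t$. Then
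$$\mathbb E[V_t^2;V_t\le1]\le2\rho_t^p,\qquad \mathbb E[V_t^{1/p};V_t>1]\le\tfrac p{p-1}\rho_t^p.$$
Use Jensen's inequality for the coordinates with $V_t\le1$, and the $\ell_1$-norm for the others.

For fixed $\lambda$, Lemma B.1(a) with $r=q$ shows that $\max_t\lambda_t\psi_t-\max_t\lambda_t\psi_t^0$ has $\mathsf{sk}\le C\|(\lambda_t\rho_t)_t\|_{2p}A$. Rounding accuracies to powers of two makes these sketches measurable in $\lambda$. By (9) and Lemma B.1(b), $\|\psi\|_p-\|\psi^0\|_p$ has $\mathsf{sk}\le C\|\rho\|_pA$.

Finally, $\Pi$ is a bounded Lipschitz function of the two quantities just sketched. Apply Lemma B.1(a) once more. ∎

### B.2 Truncated networks

For an internal node $v$ whose activation has parameter $s_v$, put
$$\Theta_v(\theta)=\theta\big(1+c\min(s_v\theta,1)^p\big).$$
This function is increasing. For every tolerance $\theta>0$, define
$$y_v^\theta=y_v\mathbf 1[\theta<1]\ \text{ at leaves},\qquad y_v^\theta=\phi_v\big(\mathbb E_{w\sim P_v}y_w^{\Theta_v(\theta)}\big)\ \text{ otherwise}.$$
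By (8), $\phi_v$ maps every interval of length $\Theta_v(\theta)$ into one of length $\theta$. Induction from the leaves gives
$$|y_v^\theta-y_v|\le\theta.\tag{10}$$

Let $\mathcal Y_\zeta$ consist of all $y_v^\theta$ with $\theta\ge\zeta$, over all nodes of all networks (6) of depth at most $D$ with activations in $\Sigma$. Put $A(\zeta)=\mathsf{sk}(\mathcal Y_\zeta)$. Lemma B.1 and induction on the depth show that $A(\zeta)<\infty$. Also $A(1)=0$.

**Lemma B.3.** *There is $\eta>0$, depending only on $\sigma$, such that for all $\zeta\le1$,*
$$A\big(\zeta/(1+\eta)\big)\le C\big(A(\zeta)+H_0^{1/q}\big).$$

*Proof.* Let $\zeta'=\zeta/(1+\eta)$ and $\theta\in[\zeta',\zeta)$. Run the walk $v_0=v$, $v_{t+1}\sim P_{v_t}$. Along it, propagate the tolerances $\theta_0=\theta$ and $\zeta_0=\zeta$ by the maps $\Theta_{v_t}$, so that $\theta_t\le\zeta_t$. Let $\tau$ be the first $t$ at which $v_t$ is a leaf or $\Theta_{v_t}(\theta_t)\ge\zeta$. Neither the walk nor $\tau$ depends on the input.

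Writing each difference of activations as a secant slope times the difference of its arguments gives the exact identity
$$y_v^\theta=y_v^\zeta+\mathbb E[\Pi\Delta],\qquad \Pi=\prod_{t<\tau}a_{v_t}(u_t,u_t'),\qquad \Delta=y_{v_\tau}^{\theta_\tau}-y_{v_\tau}^{\zeta_\tau},\tag{11}$$
where $u_t,u_t'\in\operatorname{conv}\mathcal Y_{\zeta'}$.

Since $\theta_\tau<\zeta\le(1+\eta)\theta$, we have $c\sum_{t<\tau}\min(s_{v_t}\theta,1)^p\le\eta$. For $\eta<c$, this gives
$$\sum_{t<\tau}(s_{v_t}\zeta)^p\le2^p\eta/c.\tag{12}$$
If also $e^{4^p\eta}\le2$, induction on $t$ gives $\zeta_t\le2\zeta$ for $t\le\tau$. Hence $|\Delta|\le3\zeta$ by (10).

Each term of $\Delta$ is a leaf value, or an activation from $\Sigma$ applied to a member of $\operatorname{conv}\mathcal Y_\zeta$. By Lemma B.1,
$$\mathsf{sk}\{\Delta\}\le C\big(A(\zeta)+H_0^{1/q}\big).$$
There are at most $e^{H_0}$ sequences of activations. By (7), (12), Lemma B.2 and Lemma B.1(b,c),
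$$\mathsf{sk}\{\Pi\}\le C\big(\eta^{1/p}\zeta^{-1}A(\zeta')+H_0^{1/q}\big).$$
After clipping its factors to their ranges, $\Pi\Delta$ is a 1-Lipschitz function of $(3\zeta\Pi,\Delta)$ for $\ell_1$. Applying Lemma B.1 to (11) yields
$$A(\zeta')\le C\big(A(\zeta)+H_0^{1/q}\big)+C\eta^{1/p}A(\zeta'),$$
with $C$ independent of $\eta$. Choose $\eta$ with $C\eta^{1/p}\le1/2$. Since $A(\zeta')$ is finite, the last term can be absorbed. ∎

Applying Lemma B.3 $O(\log(1/\epsilon))$ times gives $A(\epsilon)\le\epsilon^{-C}H_0^{1/q}$. By (10), every network output is within $\epsilon$ of $\operatorname{conv}\mathcal Y_\epsilon$. The class therefore has a sketch of accuracy $O(\epsilon)$ and length $\epsilon^{-C}H_0$. Lemma A.1 completes the proof of Theorem 3.1. ∎

## C PROOF OF THEOREM 3.2

Unit-norm RNNs have $K\le dT$ by (4). The upper bounds thus follow from the sketches of Sections B and D together with Lemma A.1. We prove the lower bounds.

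### C.1 Passing and bending a signal

A *program* is a sequence of offsets $o_1,o_2,\dots$. At a given scale $g$, it computes the composition $\varphi$ of the maps $x\mapsto g\sigma((x+o_i)/g)$. We say that $\sigma$ has a *$(k,\kappa,w)$-switch* if there are two programs with a common scale, a common length at most $w$, and $\sum_i|o_i|\le w$, such that:

- the *pass* program satisfies $\varphi(1)-\varphi(-1)\ge2-1/(2k)$;
- the *bend* program satisfies $|\varphi(\gamma)+\varphi(-\gamma)-2\varphi(0)|\ge4\kappa$ for some $0<\gamma\le1/2$.

**Lemma C.1.** *If $\sigma$ is tame and not balanced, there are $\kappa,C>0$ such that $\sigma$ has a $(k,\kappa,k^C)$-switch for all large $k$.*

*Proof.* Put $\sigma_{b,r}(x)=[\sigma(b+rx)-\sigma(b)]/r$. Up to an additive constant, its $j$-fold iterate, preceded by a shift of at most 1, is computed by a program of scale $1/r$ with $\sum|o_i|\le1+2j|b|/r$. There are three cases.

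*Case 1: $\sigma'$ jumps at some $b$.* Take $r=c/k$ with $c$ small. The second difference of $\sigma_{b,r}$ at $\gamma=1/2$ tends to half the jump, which gives the bend. The supremum of $\sigma'$ is either attained by a one-sided derivative or approached at infinity at a polynomial rate.Since $\sigma''$ is bounded, $\sigma'\ge1-1/(4k)$ on some interval $[b'-r,b'+r]$ with $|b'|\le k^{O(1)}$. This gives the pass.

*Case 2: $\sigma'=1$ on an interval, or $\sigma'$ tends to 1 at $+\infty$ or $-\infty$.* The pass exists as in Case 1, now with a fixed $r$. Since $\sigma$ is continuous and not affine, it has a nonzero second difference with step at most $r/2$. This gives the bend.

*Case 3: neither case applies.* Then $1-\sigma'$ has one-sided zeros of finite orders $p<p'$, at points $b$ and $b'$. We describe right-sided zeros; left-sided ones are symmetric. Let $r=c/k$ and $j=\lceil r^{-p}\rceil$.

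The map $\sigma_{b',r}$ sends $[0,2]$ into itself, with slope at least $1-Cr^{p'}$. Its $j$-fold iterate has slope at least $1-Cr$ there, and gives the pass.

On $[0,1]$, we have $\sigma_{b,r}(x)=x-\beta r^px^{p+1}+O(r^{p+1})$ for some $\beta>0$. This is an Euler step for $\dot x=-\beta x^{p+1}$. The $j$-fold iterate therefore converges uniformly to the time-one flow $x(1+p\beta x^p)^{-1/p}$. This function is strictly concave, so centering at $1/2$ gives the bend. ∎

### C.2 From switches to hard streams

**Lemma C.2.** *Suppose that $\sigma$ has a $(k,\kappa,w)$-switch and that $jkw\le dT$, where $j\ge1$. For some width and some $n\le4^{jk}(w+2)$, there are a loss and a stream of length $k^j$ on which unit-norm $\sigma$-RNNs always satisfy*
$$\sup_f\big(L_{\mathcal D}(f)-L_S(f)\big)\ge\frac{(\kappa/2)^j}{2(w+2)}.$$

*Proof.* Say that functions $(f_z)_{z\in\{\pm1\}^M}$ *store $M$ bits with margins $\gamma_i$* if, for every $|\gamma|\le\gamma_i$, there is an input $x_i(z_{<i},\gamma)$ with
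$$f_z\big(x_i(z_{<i},\gamma)\big)=\gamma z_i.$$
We call $\gamma$ the amplitude of this input. The functions $f_z(x)=zx$ store one bit with margin 1.

*One stage.* We double the number of bits by the transform of Arıkan [2009]. Order the new bits as $a_1,b_1,a_2,b_2,\dots$, and put $z_i=b_i$ and $z_i'=a_ib_i$. Define
$$F=\tfrac12\varphi\Big(\frac{f_z(x^1)+f_{z'}(x^2)}2\Big)+\tfrac12\varphi\Big(\frac{f_z(x^3)+f_{z'}(x^4)}2\Big)+o'.$$
The input consists of $x^1,\dots,x^4$, the program for $\varphi$, and $o'$. The bits preceding $a_i$ determine both $z_{<i}$ and $z'_{<i}$.

To read $a_i$, use the old inputs for index $i$ with amplitudes $(\gamma,\varsigma\gamma,-\gamma,-\varsigma\gamma)$, where $\varsigma=\pm1$. The two arguments of $\varphi$ are $\pm\gamma$ if $a_i=\varsigma$, and both are zero otherwise. A suitable $o'$ gives
$$F=\varsigma a_i\,\frac{\varphi(\gamma)+\varphi(-\gamma)-2\varphi(0)}4.$$
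To read $b_i$, use amplitudes $(\gamma,a_i\gamma,\gamma,a_i\gamma)$. Both arguments equal $\gamma b_i$, and a suitable $o'$ gives
$$F=b_i\,\frac{\varphi(\gamma)-\varphi(-\gamma)}2.$$
In each case, $-o'$ is an average of values of $\varphi$ and does not depend on the unread bits. Both signs are available, and continuity in $\gamma$ supplies all smaller amplitudes.

If $\gamma_i\ge1/2$, the bend program gives $a_i$ margin $\kappa$. If $\gamma_i\le1$, the interval $[-1,1]$ contains at least $1/(2\gamma_i)$ nonoverlapping intervals of length $2\gamma_i$. Shifting the pass program to the best of them gives $b_i$ margin $(1-1/(2k))\gamma_i$.

*Many stages.* Since $(1-1/(2k))^k\ge1/2$, a bit of margin 1 keeps margin at least $1/2$ through $k$ stages. At each stage it produces a new bit of margin $\kappa$, which keeps margin at least $\kappa/2$ to the end. Retain these $k$ bits, and fix all other bits to $+1$.

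Repeat this procedure $j$ times, each time multiplying the scale and the offsets by $\kappa/2$. The result stores $k^j$ bits with margin $(\kappa/2)^j$.

This network has at most $jkw$ layers, and its input dimension obeys $n_{i+1}\le4n_i+w+1$. Its hidden row norms are at most 1, its input row norms are at most 2, and its inputs are bounded by $B=w+2$. Divide the inputs by $B$, halve the input weights, and divide all scales by $2B$. This gives unit norms and margin $\gamma_*=(\kappa/2)^j/(2B)$.

*Embedding in the RNN.* Give each layer its own hidden coordinates, and place the layers in the last of the $dT$ consecutive slots $(t,l)$. Let $\mathbf W_l,\mathbf U_l,\mathbf g_l$ collect the parameters of all layers in the slots $(\cdot,l)$. Feed the same input at every time step. Each layer reads only the coordinates of its predecessor, which hold the correct values in the preceding slot. The readout therefore equals $F-o'$.

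*The stream.* Let the stored bits $z_i$ be fair coins, let $X_i$ be the input that reads $z_i$, and put $Y_i=(z_i,o_i')$. Take the loss $\frac12-z_i(f(X_i)+o_i')$, clipped to $[0,1]$. Since $X_i$ and $o_i'$ are determined by the past, every $f$ has $L_{\mathcal D}(f)=1/2$. The network that stores $z$ has $L_S=1/2-\gamma_*$. ∎

Now let $\sigma$ be tame and not balanced. Take $k=\lfloor(dT)^c\rfloor$ and $j=\lceil\log k\rceil$. For small enough $c$, Lemmas C.1 and C.2 give $n\le e^{dT}$ and a gap larger than $1/(dT)$. The stream has length $k^j\ge\exp(c'\log^2dT)$, as required.

Finally, let $\sigma$ be balanced of order $p$. For small $r$, pass at a zero of $1-\sigma'$, and bend at a point where $\sigma''\ne0$. This gives a switch with $k\asymp r^{-p}$ and $\kappa\asymp r$. Fix $r$ and let $j\to\infty$ in Lemma C.2. The quantities $D$, $K$ and $\log N$ grow only linearly in $j$, so (5) forces $C_\sigma\ge\log k/\log(2/\kappa)$ whenever the latter exceeds the contribution of the $m^{-1/2}$ term.

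To remove that contribution, note that Theorem 3.1 holds at every scale $K$. Rescale the networks of Lemma C.2 so that $\gamma_*=1/2$, and take $\epsilon=1/8$ and $\delta=1/2$. Then $K=O(j(2/\kappa)^j)$, and (5) requires $k^j=O(H)$. Hence $C_\sigma\ge\log k/\log(2/\kappa)$ without restriction. Letting $r\to0$ gives $C_\sigma\ge p$. ∎

## D PROOF OF PROPOSITION 3.3

We evaluate the network along single paths, with a martingale correction. This device comes from dual methods for optimal stopping [Rogers, 2002, Bender et al., 2016]. Chen and Goldberg [2018] reach accuracy $\epsilon$ for optimal stopping with $O(1/\epsilon)$ nested expectations. Here we need geometric convergence.

Follow the random walk of (6) from the output to a leaf. Padding with identity activations and increasing $D$ by one, assume that it has $D$ steps. Let $\mathbb E_t$ denote conditioning on its first $t$ steps. Then $y_t=\phi_t(u_t)$ with $u_t=\mathbb E_ty_{t+1}$. Extend the activations by constants outside $[-1,1]$.

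For a random array $\mu=(\mu_t)_{t=1}^D$, put $\|\mu\|^2=\mathbb E\sum_t\mu_t^2$ and
$$y_D^\mu=y_D,\qquad y_t^\mu=\phi_t(y_{t+1}^\mu-\mu_{t+1}),\qquad(\mathcal T\mu)_t=(\mathbb E_t-\mathbb E_{t-1})y_t^\mu.$$
The martingale differences $\mu_t^*=y_t-u_{t-1}$ give $y^{\mu^*}=y$ on every path.

**Lemma D.1.** *There is an absolute constant $\eta\in(0,1]$ such that every martingale difference sequence $\mu$ satisfies*
$$\|(1-\eta)\mu+\eta\mathcal T\mu-\mu^*\|\le(1-\eta/4)\|\mu-\mu^*\|.$$

*Proof.* Put $\nu=\mu^*-\mu$, $G=\mathcal T\mu-\mu$, $e_t=y_{t+1}^\mu-\mu_{t+1}-u_t$ and $e_D=0$. Define the adapted functions $\psi_t(e)=e-\phi_t(u_t+e)+\phi_t(u_t)$, which lie in $\mathcal S$. With $r_t=\psi_t(e_t)$ and $r_D=0$,
$$e_{t-1}=e_t-r_t+\nu_t,\qquad G_t=(\mathbb E_t-\mathbb E_{t-1})e_{t-1},\qquad r_t^2\le e_tr_t.\tag{13}$$
Unrestricted sums below run over $1\le t\le D$. Summing $(e_{t-1}-\nu_t)^2\le e_t^2-e_tr_t$ gives
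$$\|\nu\|^2+Q\le2\langle G,\nu\rangle,\qquad Q=\mathbb E\sum e_tr_t.\tag{14}$$
Let $c_t=\mathbb E_te_t$, $\bar r_t=\mathbb E_tr_t$ and $\xi=G-\nu$. Then $c_t-\bar r_t=c_{t-1}+\xi_t$. Squaring and summing gives
$$\|\xi\|^2\le2B+Q,\qquad B=\mathbb E\sum|c_t||r_t|.\tag{15}$$
If $c_t>0$, then $\mathbb E_t[e_t;e_t\ge c_t/2]\ge c_t/2$, and the case $c_t<0$ is symmetric. Since $\psi_t$ is monotone,
$$c_t\psi_t(c_t/2)\le2\,\mathbb E_t[e_tr_t].\tag{16}$$

To bound $B$, set $\kappa=1/1400$ and partition $\{1,\dots,D-1\}$ into intervals $I=[\tau,\tau')$. Given $\tau$, put $L=|c_\tau|$. Let $\tau'$ be the first $t>\tau$ at which
$$\Big|\sum_{\tau<s\le t}\nu_s\Big|\ge\kappa L,\quad\text{or}\quad\Big|\sum_{\tau<s\le t}\xi_s\Big|\ge L/6,\quad\text{or}\quad\sum_{\tau<s\le t}|\bar r_s|\ge L/3.$$
Then $|c_t-c_\tau|\le L/2$ on $I$, and $\tau'\le D$ because $c_D=0$. Under the third condition, either $L^2\le36\bar r_{\tau'}^2$ or $L^2\le12\sum_{s\in I}|c_s||\bar r_s|$. Orthogonality of martingale increments between stopping times, together with (15), gives
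$$\mathbb E\sum_IL^2\le\kappa^{-2}\|\nu\|^2+36\|\xi\|^2+36Q+12B\le\kappa^{-2}\|\nu\|^2+72Q+84B.\tag{17}$$

Fix an interval, and suppose by symmetry that $c_\tau=L>0$. Let $t^*$ be its last time with $|e_t|\le\kappa L$. At later times in $I$, or at all times in $I$ if there is no such $t^*$, we have $|c_t||r_t|\le2e_tr_t/\kappa$.

For $\tau\le t\le t^*$, note that $e_t-r_t$ lies between $0$ and $e_t$. By (13), $e_t$ is a convex combination of sums of $\nu$ over subintervals of $I$, one of them shifted by $e_{t^*}$. Thus $|e_t|\le3\kappa L\le c_t/2$, and so $|r_t|\le2\psi_t(c_t/2)-r_t$. Moreover,
$$\Big|\sum_{t=\tau}^{t^*}r_t\Big|=\Big|r_\tau-e_\tau+e_{t^*}+\sum_{\tau<t\le t^*}\nu_t\Big|\le5\kappa L.$$
It follows that $\sum_{t=\tau}^{t^*}|c_t||r_t|\le6\sum_{t\in I}c_t\psi_t(c_t/2)+8\kappa L^2$. Summing over intervals and using (16),
$$B\le(12+2/\kappa)Q+8\kappa\,\mathbb E\sum_IL^2.$$

Since $8\kappa\cdot84<1/2$, (17) gives $B\le C(Q+\|\nu\|^2)$. By (14) and (15), $\|G\|^2\le C_0\langle G,\nu\rangle$ for an absolute $C_0\ge1$. With $\eta=1/C_0$,
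$$\|\nu-\eta G\|^2\le\|\nu\|^2-\eta\langle G,\nu\rangle\le(1-\eta/2)\|\nu\|^2.\qquad∎$$

We now turn this iteration into a sketch. In round $k$, draw $R$ independent continuations of every partial path. Replacing conditional expectations by these sample means defines $\hat{\mathcal T}_k$. The samples do not depend on the input. Starting from zero, put
$$\hat\mu^{k+1}=(1-\eta)\hat\mu^k+\eta\hat{\mathcal T}_k\hat\mu^k,\qquad \mu^{k+1}=(1-\eta)\mu^k+\eta\mathcal T\hat\mu^k.$$
For every outcome of the sampling, $\mu^k$ is a martingale difference sequence.

Let the norm now also average over the samples. Since $|y_t^\mu|\le1$, induction gives $\|\hat\mu^k-\mu^k\|\le2\sqrt{D/R}$. Also $|y_t^\mu-y_t^{\mu'}|\le\sum_s|\mu_s-\mu_s'|$, so $\mathcal T$ is $D$-Lipschitz. Lemma D.1 and $\|\mu^*\|\le2\sqrt D$ give
$$\|\mu^J-\mu^*\|\le2\sqrt D\,e^{-\eta J/4}+8D^{3/2}R^{-1/2}.$$

Output $y_0^{\hat\mu^J}$ on one fresh path. Its expected error is at most $2De^{-\eta J/4}+10D^2R^{-1/2}$. This is at most $\epsilon$ for $J=O(\log(D/\epsilon))$ and $R=O(D^4/\epsilon^2)$.

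The computation uses at most $(1+(D+1)R)^J$ paths, arranged in a tree of fixed shape. The message lists the activations and the leaf of each path, at length $O(H_0)$ per path. The total length is at most $\exp(C\log^2(D/\epsilon))\log2N$, and Lemma A.1 completes the proof. ∎

## E PROOFS OF THE COROLLARIES

**Corollary 3.4.** If two states of (1) are at sup-norm distance $r$, then after one step with the same input their distance is at most $2\tanh(r/2)$. After $t$ steps it is $O(t^{-1/2})$. Up to error $\epsilon/8$, we may therefore keep only the last $T_0=O(\epsilon^{-2})$ steps. These form a tanh-network with $D\le T_0$, $N\le nT_0$ and $K\le(1+\beta)T_0+1$. Apply the sketch of Section B and Lemma A.1. ∎

**Corollary 3.5.** Put $q_1=\min(0,\hbar)$ and $q_3=\max(0,\hbar)$. Let $q_2=0$ if $a\ge b$, and $q_2=\hbar$ otherwise. Up to a term independent of $v$, the penalty in (3) is
$$|a-b|\,|v-q_2|+2\min(a,b)(v-q_3)_++2\min(a,b)(q_1-v)_+.$$
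Apply the proximal operators of these three terms in this order. The last two move a point toward $[q_1,q_3]$ without crossing an earlier kink. The earlier subgradients thus remain valid, and the composition equals $\Phi$. Hence
$$\Phi(u;\hbar)=q_1+\phi_3\Big(q_3-q_1+\phi_2\big(q_2-q_3+\phi_1(u-q_2)\big)\Big),\qquad \phi_1,\phi_2,\phi_3\in\mathcal S.$$
Written with ReLUs, the four offsets use $\hbar$ with total weight at most five, while $u$ is used once. This gives the stated depth and path norm. With unit norms and $\pi\le1/(dT)$, we obtain $K\le e^5dT$.

For the lower bound, take $c=1$ and $\mathbf A\mathbf D=[\mathbf I_n\ 0]$, so that $\mathbf M=\operatorname{diag}(0,\mathbf I)$. Split the hidden coordinates after the first $n$ into an active half and a spare half. Let $\mathbf P$ copy the active half to the spare half with factor $\pi$.

Active units then receive zero side information, so their activation is soft-thresholding at level $(\lambda_1+\lambda_2)g$. The first $n$ columns of $\mathbf Z_l$ realize any $\mathbf U_l$. Its other columns realize any $\mathbf W_l$ on the active half, with $\mathbf Z_1$ undoing the factor $\pi$. Reweighted-RNN therefore contains the soft-thresholding $\sigma$-RNN, and Theorem 3.2 applies. ∎
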